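# Blind deconvolution of determinantal shot noise from a single image

Claude

*Autonomous unpublished manuscript*

## Abstract

A determinantal shot noise is a texture obtained by adding copies of a spot at the points of a determinantal pixel process. Launay, Desolneux and Galerne left open the problem of estimating the spot and the kernel from such a texture. We show that one noiseless periodic image determines the spot and the points exactly, up to the symmetries of the model. The kernel is unknown and arbitrary, provided that its intensity lies in a fixed interval $[\rho_0,1-\rho_0]$. The spot is arbitrary, provided that its support is not too large. For a large image with $N$ pixels, with high probability, the spot is unique when its sides are at most a small constant fraction of those of the image. The points are unique when this fraction is at most a small multiple of $1/\log N$. Neither order of magnitude can be improved. When the sides of the image exceed a large polynomial in the radius $r$ of the spot, times $\log N$, a randomized algorithm finds the spot and the points in $(2r)^{c}N\log N$ expected arithmetic operations. All constants, including $c$, depend only on $\rho_0$.

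**Keywords:** Determinantal point processes, shot noise, texture, blind deconvolution, identifiability, cumulants

## 1. Introduction

A determinantal point process (DPP) on a finite set is a random subset whose inclusion probabilities are the principal minors of a Hermitian matrix $0\preceq K\preceq I$. Its points repel each other, which has made it a standard model in machine learning [10] and spatial statistics [13]. Launay, Desolneux and Galerne [12] studied translation-invariant kernels on the pixels of a periodic image, under the name of determinantal pixel processes (DPixPs). From a DPixP $X$ and a spot $g$ they built the shot noise texture
$$S(x)=\sum_{y\in X}g(x-y).$$
Their paper ends with the inverse problem: estimate the spot and the kernel from the texture alone.

Inference for DPPs usually starts from observed points [13, 12, 4]. Here the points are hidden, and at a fixed intensity the copies of a large spot overlap so much that none can be seen in isolation. Second order statistics do not separate the unknowns. The power spectrum of $S$ is $|\widehat g|^2$ times a function of the unknown kernel, and the Gaussian limits of the model [12, 1] retain nothing but a covariance.

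Blind deconvolution has a long history. Cumulant methods such as [20] assume independent inputs. Li [14] and Gamboa and Gassiat [8] exploit instead the discreteness of the input. Their results are the closest to ours, but they are asymptotic and concern a fixed invertible filter in dimension one. The finite-sample guarantees of Kuo, Zhang, Lau and Wright [11] allow random amplitudes, but require independent activations, an incoherent spot and an intensity that tends to zero as the spot grows. The results of [2, 9] need random or generic subspace constraints.

In this paper the intensity lies in $[\rho_0,1-\rho_0]$, and the only assumption on the spot concerns its support. Projection kernels are allowed, and so are spots whose Fourier transform vanishes. We prove three results, each valid with high probability for large images.

- The spot is determined up to translation and sign, even when it covers a small constant fraction of the image (Theorem 8). This holds for all such spots simultaneously.
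- For each given spot of relative size at most $\rho_0^2/(8\log N)$, the points are determined too. The ambiguities are translation and, for spots with zero sum, complementation (Theorem 9).
- For a spot of radius $r$ and an image with sides at least $c\,r^{78}\log(2N)$, both can be computed in polynomial time, for each fixed $\rho_0$ (Theorem 13).

To our knowledge, the first two results are new even for independent pixels. They reduce the estimation of the kernel from a texture to its estimation from a point pattern. The image is always noiseless, and arithmetic is exact.

Section 2 studies linear statistics of DPixPs and describes those that are almost binary. Section 3 proves identifiability and shows that the support conditions are of the right order. Section 4 presents the algorithm.

## 2. Determinantal pixel processes and their linear statistics

### 2.1 Notations and definitions

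The image domain is $\Omega=\mathbb Z_{N_1}\times\mathbb Z_{N_2}$, with $N=N_1N_2$ and $N_*=\min(N_1,N_2)$. The frequency domain $\widehat\Omega$ is a copy of it, with generators $e_1,e_2$. We set
$$\chi_\xi(x)=e^{2i\pi(x_1\xi_1/N_1+x_2\xi_2/N_2)},\qquad \widehat a(\xi)=\sum_x a(x)\overline{\chi_\xi(x)}.$$
We write $\|a\|$ for the $\ell^2$ norm, $\delta_y$ for the indicator of the pixel $y$, $\tau_ya=\delta_y*a$ and $\nabla_ua=a-\tau_ua$. A subset $X\subset\Omega$ is identified with its indicator, and $a\cdot X=\sum_{x\in X}a(x)$. For $F\subset\widehat\Omega$, $P_F$ is the orthogonal projection on the frequencies in $F$.

For $\varepsilon<1/2$, the window of relative size $\varepsilon$ is
$$W_\varepsilon=\{x:\ |x_1|\le\varepsilon N_1,\ |x_2|\le\varepsilon N_2\}.$$
If $\varepsilon+\varepsilon'<1/2$, the convolution of nonzero functions supported in $W_\varepsilon$ and $W_{\varepsilon'}$ is nonzero. Indeed no wrap-around occurs, and Laurent polynomials form an integral domain.

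**Definition 1 (Determinantal shot noise [12])** *A kernel $C:\Omega\to\mathbb C$ is admissible if $f=\widehat C$ takes its values in $[0,1]$. We write $X\sim\mathrm{DPixP}(C)$ if $\mathbb P(A\subset X)=\det K_A$ for all $A$, where $K(x,y)=C(x-y)$. A spot is a nonzero function $g:\Omega\to\mathbb R$, and the associated shot noise is $S=g*X$.*

**Standing assumption.** We fix $\rho_0\in(0,1/4]$. Throughout, $X\sim\mathrm{DPixP}(C)$, where $C$ is any admissible kernel with intensity $\rho=C(0)\in[\rho_0,1-\rho_0]$. We put $v=\rho(1-\rho)\ge\rho_0/2$. The letter $c$ denotes positive constants that depend only on $\rho_0$ and may change from line to line.

### 2.2 Properties

The structure factor of $X$ is
$$s(\xi)=\frac1N\sum_\zeta f(\zeta)\big(1-f(\zeta+\xi)\big).$$
It is even, lies in $[0,1]$ and has mean $v$. By the Cauchy–Schwarz inequality its minimum is $s(0)=\rho-\|C\|^2$. The variance of $a\cdot X$ is $\rho\|a\|^2-\sum_{x,y}|K(x,y)|^2\overline{a(x)}a(y)$, which can be rewritten as
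$$\mathcal E(a)=\frac1N\sum_\xi s(\xi)|\widehat a(\xi)|^2=s(0)\|a\|^2+\frac12\sum_{u\ne0}|C(u)|^2\|\nabla_ua\|^2. \tag{1}$$
In particular $\mathcal E(a)\le\|a\|^2$. Note also that $s(0)+\sum_{u\neq0}|C(u)|^2=v$.

Pemantle and Peres [19, Theorem 3.2 and the following remark] proved that if $F$ is 1-Lipschitz for the Hamming distance $d_H$, then
$$\mathbb P\big(F(X)-\mathbb EF(X)>t\big)\le3e^{-t^2/(48N)}. \tag{2}$$
Taking $F=-d_H(\cdot,\mathcal A)$ gives, for any nonempty family $\mathcal A$ of configurations and any configuration $X_0$,
$$\mathbb P(X\in\mathcal A)\le3e^{-(\mathbb E\,d_H(X,\mathcal A))^2/(48N)},\qquad \mathbb P(X=X_0)\le3e^{-\rho_0^2N/48}. \tag{3}$$

**Lemma 2 (Tails and characteristic function)** *For real $a\neq0$ and $t>0$,*
$$\mathbb P\big(|a\cdot X-\mathbb E(a\cdot X)|\ge t\big)\le2e^{-t^2/\|a\|^2},\qquad |\mathbb Ee^{i\,a\cdot X}|^2\le e^{-\mathcal E(e^{ia}-1)}.$$

**Proof** We use the identity $\mathbb E\prod_{x\in X}(1+w(x))=\det(I+wK)$, where $w$ acts by multiplication.

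If $b$ has constant sign, then $\mathbb Ee^{b\cdot X}=\det(I\pm D^{1/2}KD^{1/2})$ with $D=|e^b-1|$. Hadamard's inequality bounds this by its value for independent pixels. Apply this to $2\lambda a_+$ and $-2\lambda a_-$. The Cauchy–Schwarz inequality and Hoeffding's lemma then give $\mathbb Ee^{\lambda(a\cdot X-\mathbb E(a\cdot X))}\le e^{\lambda^2\|a\|^2/4}$, and the tail bound follows.

Now let $w=e^{ia}-1$ and $T=I+K^{1/2}wK^{1/2}$. Since $w+\overline w=-|w|^2$, we have $\mathrm{Tr}(T^*T)-N=-\mathcal E(w)$. The inequality $x\le e^{x-1}$, applied to the eigenvalues of $T^*T$, gives $|\det T|^2\le e^{-\mathcal E(w)}$. ■

For projection kernels the structure factor vanishes at the origin, and possibly elsewhere. The next lemma limits the set where it is small.

**Lemma 3 (Small values of the structure factor)** *We have $s(\xi+\xi')\le s(\xi)+s(\xi')$. Moreover, if $t>0$ and $t\ge\max(s(e_1),s(e_2))$, then $|\{s\le t\}|\le4tN/v$.*

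**Proof** Subadditivity follows from $\alpha(1-\gamma)\le\alpha(1-\beta)+\beta(1-\gamma)$ on $[0,1]^3$, which it suffices to check at the vertices. Hence $|s(\xi)-s(\xi')|\le s(\xi-\xi')$.

Walk by unit steps from $0$ to a maximizer of $s$. The value of $s$ starts at most at $t$, changes by at most $t$ at each step, and reaches at least $v$. So for each integer $0\le j\le v/(4t)$ there is $\xi_j$ with $s(\xi_j)\in[4jt,(4j+1)t]$. For $i\ne j$ we have $s(\xi_i-\xi_j)\ge3t$. The sets $\xi_j+\{s\le t\}$ are therefore disjoint, and there are at least $v/(4t)$ of them. ■

Lyons and Steif [16] proved that nontrivial stationary DPPs on $\mathbb Z^d$ have full support. We need a version that is uniform in the kernel. It rests on Nazarov's inequality [18]: there is an absolute constant $A_0\ge1$ such that every trigonometric polynomial $q$ on $\mathbb R/\mathbb Z$ with at most $m$ terms satisfies
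$$\sup|q|\le(A_0/|F|)^{m-1}\sup_F|q|$$
for every measurable set $F$ of measure $|F|>0$.

**Lemma 4 (Local patterns)** *For every $m$ there is $p=p(m,\rho_0)>0$ such that $\mathbb P(X\cap A=B)\ge p$ whenever $B\subset A\subset W_p$ and $|A|\le m$.*

**Proof** Let $a$ be a complex unit vector supported in $A$, and let $q(\omega)=\sum_xa(x)e^{-2i\pi x\cdot\omega}$ on $(\mathbb R/\mathbb Z)^2$. Choose $w\in\mathbb Z^2$ such that the numbers $x\cdot w$, $x\in A$, are distinct. On each closed line of direction $w$, $q$ has at most $m$ terms and supremum at least 1. By Nazarov's inequality and Fubini's theorem, there is $t=t(m,\rho_0)>0$ such that $\{|q|\le2t\}$ has measure at most $\rho_0/4$.

On the grid cell centred at $(\xi_1/N_1,\xi_2/N_2)$, $q$ differs from $\widehat a(\xi)$ by at most $2\pi\sqrt m\,p$, which is at most $t$ for small $p$. So $|\widehat a|\le t$ on at most $\rho_0N/4$ frequencies. Since $f\ge\rho_0/2$ on at least $\rho_0N/2$ frequencies,
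$$a^*Ka=\frac1N\sum_\xi f(\xi)|\widehat a(\xi)|^2\ge\lambda:=\rho_0^2t^2/8.$$
The same holds for $I-K$. Thus $K_A-I/2$ has operator norm at most $1/2-\lambda$.

Finally, $\mathbb P(X\cap A=B)=|\det(K_A-I/2+J/2)|$, where $J$ is diagonal with entries $1$ on $B$ and $-1$ elsewhere. All singular values of this matrix are at least $\lambda$, so it suffices to take $p\le\lambda^m$. ■

### 2.3 Almost binary linear statistics

For independent fair bits, Friedgut, Kalai and Naor [7] showed that an almost binary linear function is close to a constant or to a function of one bit. For a DPixP, $\mathcal E(a)$ does not control $\|a\|$. We obtain instead a conclusion about one difference $\nabla_ua$, which will be enough.

**Proposition 5 (Almost binary filters)** *There is $\theta_0=\theta_0(\rho_0)>0$ with the following property. Let $1/N_*\le\varepsilon\le\theta_0$ and $0<\theta\le\theta_0$. Let $a$ be real and supported in $W_\varepsilon$, and suppose that for some $k\in\mathbb R$,*
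$$\mathbb E\,\mathrm{dist}(a\cdot X+k,\{0,1\})^2\le\theta.$$
*Then there are $u\in W_{3\varepsilon}\setminus\{0\}$, $y\in W_{4\varepsilon}$ and $\sigma\in\{-1,0,1\}$ such that $\|\nabla_u(a-\sigma\delta_y)\|^2\le c\theta$.*

**Proof** Put $Y=a\cdot X+k$ and $w=e^{2i\pi a}-1$. For small $\theta$ we have $\mathcal E(a)\le1$. Since $\mathbb E\cos(2\pi Y)\ge1-2\pi^2\theta$, Lemma 2 gives $\mathcal E(w)\le50\theta$.

If $h$ is supported in $W_\varepsilon$ and $u\notin W_{2\varepsilon}$, then $\|\nabla_uh\|^2=2\|h\|^2$. Let $U$ be a random pixel equal to $u\in W_{2\varepsilon}\setminus\{0\}$ with probability $|C(u)|^2/v$, and otherwise equal to a fixed pixel of $W_{3\varepsilon}\setminus W_{2\varepsilon}$. For all such $h$, (1) reads
$$\mathcal E(h)=\frac v2\,\mathbb E\|\nabla_Uh\|^2.$$
By Markov's inequality, some value $u$ of $U$ satisfies both $\|\nabla_ua\|^2\le6/v$ and $\|\nabla_uw\|^2\le300\theta/v$.

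Let $n$ be obtained by rounding $\nabla_ua$ to the nearest integers. Pointwise we have $|\nabla_uw|=2|\sin(\pi\nabla_ua)|\ge4|\nabla_ua-n|$ and $|n|\le2|\nabla_ua|$. Hence $\|\nabla_ua-n\|^2\le c\theta$, and $n$ has at most $24/v$ nonzero entries, all in $W_{4\varepsilon}$.

For $j=1,2,3$ set $n_j=n+\tau_un+\dots+\tau_u^{j-1}n$. It has at most $144/\rho_0$ nonzero entries, all in $W_{10\varepsilon}$, and telescoping gives $\|\nabla_{ju}a-n_j\|^2\le c\theta$. By stationarity, $(\nabla_{ju}a)\cdot X$ is a difference of two variables distributed as $Y$. Therefore $n_j\cdot X$ is within mean square distance $c\theta$ of a deterministic interval of length 2.

The largest and smallest possible values of $n_j\cdot X$ differ by $\|n_j\|_1$. By Lemma 4, each is taken with probability at least $p=p(\rho_0)$. If $\|n_j\|_1\ge3$, one of them is at distance at least $1/2$ from the interval, so $p/4\le c\theta$. This is impossible when $\theta_0$ is small. Hence $\|n_j\|_1\le2$ for $j=1,2,3$.

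If $n=0$, take $\sigma=0$. Otherwise, $\|n_3\|_1\le2$ excludes a support reduced to one pixel. So $n$ has exactly two nonzero entries, each equal to $\pm1$. The bound $\|n+\tau_un\|_1\le2$ forces a cancellation, so these entries have opposite signs and their positions differ by $u$. Thus $n=\sigma\nabla_u\delta_y$. ■

## 3. Identifiability of determinantal shot noise models

The pairs $(g,X)$ and $(\tau_yg,\tau_{-y}X)$ generate the same image. When $g$ has zero sum, so does $(-g,\Omega\setminus X)$. We show that there is no other ambiguity. The competing point set may be any subset of $\Omega$.

### 3.1 Identifiability of the spot

Call $F\subset\widehat\Omega$ *$\varepsilon$-tame* if, for $i=1,2$, there are at most $8\varepsilon N$ frequencies $\xi$ such that exactly one of $\xi$ and $\xi+e_i$ lies in $F$. Such a set is determined by these frequencies for $i=1$ and by one bit on each of $N_2$ lines. So, if $\varepsilon\to0$ and $N_*\to\infty$, there are $e^{o(N)}$ tame sets.

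**Lemma 6 (Spots in the Fourier domain)** *Let $g,g'$ be spots supported in $W_\varepsilon$, with $\varepsilon<1/4$. Then $\widehat g$ vanishes on at most $4\varepsilon N$ frequencies. Moreover, if $q$ is a real linear combination of $|\widehat g|^2$, $|\widehat{g'}|^2$ and the real and imaginary parts of $\widehat g\,\overline{\widehat{g'}}$, then $\{q>0\}$ is $\varepsilon$-tame.*

**Proof** Up to a monomial, $\widehat g$ is a nonzero polynomial of degree at most $2\varepsilon N_i$ in $e^{-2i\pi\xi_i/N_i}$. It vanishes identically on at most $2\varepsilon N_1$ lines $\xi_1=\mathrm{const}$, and has at most $2\varepsilon N_2$ zeros on each other line.

Along a line of direction $e_i$, $q$ is a real trigonometric polynomial of degree at most $2\varepsilon N_i$. It vanishes identically or has at most $4\varepsilon N_i$ real zeros. Each change of the indicator of $\{q>0\}$ requires a zero in the corresponding closed step, and a zero belongs to at most two steps. ■

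**Lemma 7 (Counting solutions)** *Let $1/N_*\le\varepsilon<1/4$ and $D:\Omega\to\mathbb R$. At most $2^{22\varepsilon N}$ sets $Y\subset\Omega$ satisfy $h*Y=h'*D$ for some real $h,h'$ supported in $W_\varepsilon$ with $h\ne0$.*

**Proof** Let $z$ be the lexicographically first point of the support of $h$, and normalize $h(z)=1$. Then
$$Y(x)=(h'*D)(x+z)-\sum_{w>z}h(w)Y(x+z-w). \tag{4}$$
View $\Omega$ as a rectangle. Outside a border of at most $8\varepsilon N$ pixels, all the pixels $x+z-w$ precede $x$ in lexicographic order.

To encode $Y$, record $z$ and the values of $Y$ on the border. Then scan the other pixels in order. Maintain the affine space of pairs $(h,h')$, normalized at $z$ as above, that satisfy (4) at the pixels already scanned. It contains the true pair.

If the right side of (4) is constant on this space, then $Y(x)$ is determined. Otherwise record $Y(x)$, and the dimension drops by one. A decoder can tell which case occurs, and at most $2|W_\varepsilon|$ bits are recorded during the scan. The number of codes is at most $|W_\varepsilon|\,2^{8\varepsilon N+2|W_\varepsilon|}$, and $|W_\varepsilon|\le9\varepsilon^2N$. ■

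**Theorem 8 (Identifiability of the spot)** *There is $\varepsilon_0=\varepsilon_0(\rho_0)>0$ such that, if $N_*\ge1/\varepsilon_0$, the following holds with probability at least $1-e^{-\varepsilon_0N}$. For all spots $g,g'$ supported in $W_{\varepsilon_0}$ and all $X'\subset\Omega$,*
$$g*X=g'*X'\quad\Longrightarrow\quad g'=\pm\tau_yg\ \text{ for some }y\in\Omega.$$

The proof shows that $X'$ is close to a filtered version of $X$, with a filter taken from a small family. Proposition 5 then identifies the filter approximately, and Lemma 7 turns the approximation into an identity.

**Proof** Suppose not. Then there is a sequence of domains, kernels and numbers $\varepsilon\to0$, with $\varepsilon N_*\ge1$, such that the implication fails for $W_\varepsilon$ on a family $\mathcal A$ of configurations of probability $e^{-o(N)}$. We call a family of probability $e^{-o(N)}$ *large*.

For each $Y\in\mathcal A$ fix spots $g,g'$ in $W_\varepsilon$ and a set $Y'$ such that $g*Y=g'*Y'$, where $g'$ is not a translate of $\pm g$.

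If a large family is split into $e^{o(N)}$ classes, one class is large. We will replace $\mathcal A$ by such a class several times. At each stage, $\widetilde X$ denotes a point of $\mathcal A$ nearest to $X$, and (3) gives
$$\mathbb E\|X-\widetilde X\|^2=o(N). \tag{5}$$
Let $\theta\le\theta_0/5$ be a small positive constant. It is chosen in Step 4 and depends only on $\rho_0$.

*Step 1: choice of two thresholds.* For $Y\in\mathcal A$ and an integer $T\ge1$, put
$$H_T=\{|\widehat g|>T|\widehat{g'}|\},\qquad m_T=\|P_{H_T}Y'\|^2/N\in[0,1].$$
Let $M=\lfloor\sqrt N\rfloor$. Splitting $\mathcal A$ into $(M+1)^M=e^{o(N)}$ classes, we may assume that each of $m_1,\dots,m_M$ varies by at most $1/M$ over $\mathcal A$.

After a diagonal extraction, each $m_T$ converges, uniformly over $\mathcal A$. The limits decrease to some number $m_\infty$ as $T\to\infty$. Fix $T$ whose limit is at most $m_\infty+\theta/2$. Then let $T'\le M$ tend to infinity so slowly that $m_{T'}\to m_\infty$. Eventually,
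$$\|P_{H_T\setminus H_{T'}}Y'\|^2\le\theta N\qquad\text{for all }Y\in\mathcal A. \tag{6}$$

*Step 2: the set $H_{T'}$ is small.* It is tame by Lemma 6, so we may assume that it is the same set $H$ for all $Y\in\mathcal A$. On $H$ we have $|\widehat Y|\le|\widehat{Y'}|/T'$, whence $\|P_HY\|^2\le N/T'^2$. By (1) and (5),
$$\sum_{\xi\in H}s(\xi)\le\mathbb E\|P_HX\|^2=o(N).$$
Fix $t>0$. By this bound and tameness, all but $o(N)$ frequencies $\xi\in H$ are such that $s\le t$ at $\xi$, $\xi+e_1$ and $\xi+e_2$. If one such frequency exists, then $s(e_1),s(e_2)\le2t$, and Lemma 3 gives $|\{s\le2t\}|\le8tN/v$. In all cases $|H|\le8tN/v+o(N)$. Since $t$ is arbitrary, $|H|=o(N)$.

*Step 3: $Y'$ is close to an affine function of $Y$.* Let $Z=\{\widehat{g'}=0\}$. It has $o(N)$ elements by Lemma 6, so we may assume that it does not depend on $Y$ either.

Fix an integer $Q$ with $2/Q^2\le\theta$. Define a filter $b$ by setting $\widehat b=0$ on $H_T\cup Z$. Elsewhere, let $\widehat b$ be $\widehat g/\widehat{g'}$ with real and imaginary parts rounded towards zero to multiples of $1/Q$. Then $b$ is real and $|\widehat b|\le T$.

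By Lemma 6, the value $\widehat b(\xi)$ is determined by the membership of $\xi$ in a bounded number of tame sets. So there are $e^{o(N)}$ possible filters, and we may assume that $b$ does not depend on $Y$. Tameness also gives, with $|x_i|\le N_i/2$,
$$16\sum_xb(x)^2\Big(\frac{x_i}{N_i}\Big)^2\le\frac1N\sum_\xi|\widehat b(\xi+e_i)-\widehat b(\xi)|^2=O(\varepsilon),\qquad i=1,2.$$
Hence the restriction $a$ of $b$ to $W_{\varepsilon'}$, where $\varepsilon'=\varepsilon^{1/4}$, satisfies $\|a-b\|=o(1)$.

The real images $P_{H\cup Z}Y'$ lie in a ball of radius $\sqrt N$ and dimension $o(N)$. It is covered by $e^{o(N)}$ balls of radius $\sqrt{\theta N}$. So we may assume that they are all within $\sqrt{\theta N}$ of one real image $k$ with spectrum in $H\cup Z$.

Split the frequencies into $H\cup Z$, $H_T\setminus(H\cup Z)$ and the remaining ones. On the last set, $\widehat{Y'}=(\widehat g/\widehat{g'})\widehat Y$. With (6), we get
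$$\|Y'-b*Y-k\|^2\le3\theta N\qquad\text{for all }Y\in\mathcal A.$$
Apply this to $Y=\widetilde X$. By (5) and $|\widehat b|\le T$, we have $\mathbb E\|b*(X-\widetilde X)\|^2=o(N)$. Each pixel of $(b-a)*X$ has the same mean, and variance $o(1)$. After adding a constant to $k$, we obtain eventually
$$\mathbb E\|\widetilde X'-a*X-k\|^2\le5\theta N. \tag{7}$$

*Step 4: conclusion.* Some pixel contributes at most $5\theta$ to (7), and $\widetilde X'$ is binary. By stationarity, Proposition 5 applies to the reflection of $a$. Reflecting back, we obtain deterministic $u\in W_{3\varepsilon'}\setminus\{0\}$, $y\in W_{4\varepsilon'}$ and $\sigma\in\{-1,0,1\}$ with $\|\nabla_u(a-\sigma\delta_y)\|^2\le c\theta$.

Consider the image $D=\nabla_u(\widetilde X'-\sigma\tau_y\widetilde X)$, which takes its values in $\{-2,\dots,2\}$. We have
$$D-\nabla_uk=\nabla_u(\widetilde X'-a*X-k)+\nabla_u(a-\sigma\delta_y)*X+\sigma\nabla_u\tau_y(X-\widetilde X).$$
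The middle term is centred, because its filter has zero sum. Hence eventually $\mathbb E\|D-\nabla_uk\|^2\le c\theta N$, where $c$ depends neither on $\theta$ nor on $T$.

With probability at least $3/4$, the image $D$ therefore differs from the rounding of $\nabla_uk$ on at most $c\theta N$ pixels. We choose $\theta$ so small that this leaves at most $e^{\rho_0^2N/100}$ possible images $D$.

Let $g,g'$ be the spots attached to $\widetilde X$. They satisfy the exact identity
$$h*\widetilde X=g'*D,\qquad h=\nabla_u(g-\sigma\tau_yg').$$
The filter $h$ is supported in $W_{8\varepsilon'}$. It is nonzero, because $u\neq0$ and $g\ne\sigma\tau_yg'$. By Lemma 7, each $D$ is compatible with $e^{o(N)}$ sets $\widetilde X$. By (5), with probability at least $3/4$, $X$ lies in a Hamming ball of radius $o(N)$ around $\widetilde X$.

So with probability at least $1/2$, $X$ belongs to a deterministic family of at most $e^{\rho_0^2N/100+o(N)}$ configurations. This contradicts the second bound in (3). ■

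### 3.2 Identifiability of the points

When $\widehat g$ has zeros, the spot cannot simply be divided out. We use a dual certificate, as is customary in compressed sensing. We may assume $\varepsilon_0<1/4$.

**Theorem 9 (Identifiability of the points)** *Suppose $N_*\ge1/\varepsilon_0$. Let $g$ be a fixed spot supported in $W_\varepsilon$, where $\varepsilon\le\min\big(\varepsilon_0,\rho_0^2/(8\log N)\big)$. With probability at least $1-2/N-e^{-\varepsilon_0N}$, the only pairs $(g',X')$ such that $g'$ is a spot supported in $W_{\varepsilon_0}$ and $g'*X'=g*X$ are of the form*
$$(\tau_yg,\ \tau_{-y}X)\qquad\text{or, if }\textstyle\sum_xg(x)=0,\qquad(-\tau_yg,\ \tau_{-y}(\Omega\setminus X)).$$

**Proof** Let $Z=\{\widehat g=0\}$. The projection $P_Z$ is the convolution with a real filter of squared norm $|Z|/N\le4\varepsilon$. By Lemma 2 and a union bound, with probability at least $1-2/N$,
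$$\|P_Z(X-\rho)\|_\infty<\rho_0. \tag{8}$$
The image $R=(I-P_Z)(X-\rho)$ is then positive on $X$ and negative elsewhere.

If $g*X''=g*X$ for a set $X''$, then $X-X''$ has spectrum in $Z$, so it is orthogonal to $R$. But each pixel where $X$ and $X''$ differ contributes a positive term to this inner product. Hence $X''=X$.

Assume also the event of Theorem 8, which forces $X\neq\emptyset$. If $g'=\tau_yg$, take $X''=\tau_yX'$. If $g'=-\tau_yg$, then $g*(X+\tau_yX')=0$. Summing over the pixels shows that $g$ has zero sum, and we take $X''=\Omega\setminus\tau_yX'$. ■

In particular, if $g$ has nonzero sum, the texture determines every translation-invariant statistic of $X$. This includes the kernel estimator of [12, Section 4.2].

**Remark 10 (Sharpness of the assumptions)**

*Size of the spot.* If spots may fill the image, then $(S,\{0\})$ is another factorization of $S$. So the window in Theorem 8 is optimal up to the value of $\varepsilon_0$.

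*Intensity.* Let $m\ge3$ divide $N_1$, let $e=(N_1/m,0)$, and let $C$ be $1/m$ times the indicator of the subgroup generated by $e$. Then $\rho=1/m$, and $X$ has exactly one point in each coset. This is the directional repulsion of [12, Proposition 6]. The image $(\delta_0+\delta_e)*X$ is binary, so it is also generated by the spot $\delta_0$. Thus $\varepsilon_0$ must tend to zero with $\rho_0$.

*The logarithm.* Keep $g=\delta_0+\delta_e$, which is supported in $W_{1/m}$, with $m\ge4$ even. Let the pixels now be independent. Each of the $N/m$ cosets carries an alternating pattern with probability $2v^{m/2}$. Exchanging occupied and empty pixels on such a coset does not change $S$. If $m\le\log N/\log(1/v)$, such a coset exists with probability at least $1-e^{-\sqrt N/m}$. So the order $1/\log N$ in Theorem 9 cannot be improved, even when the spot is known.

## 4. Recovering the spot and the points from one image

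Cumulant matrices are a classical tool for separating independent sources [5], and quadratic identities are used for sources of constant modulus [22]. For a DPixP the cumulant tensors are not diagonal. We show that they nevertheless satisfy a bound that does not depend on the dimension.

### 4.1 Cumulants of a DPixP

For a symmetric multilinear form $\kappa$ on a Euclidean space, define its *slice norm*
$$[\kappa]=\max_{w\text{ unit}}\|\kappa(w,\cdot,\dots,\cdot)\|_{\mathrm{HS}},$$
where HS denotes the Hilbert–Schmidt norm. The slice norm bounds $\kappa$ on unit vectors, is at most $\|\kappa\|_{\mathrm{HS}}$, and does not increase under restriction to a subspace.

Let $\kappa_n(a_1,\dots,a_n)$ be the joint cumulant of $a_1\cdot X,\dots,a_n\cdot X$.

**Proposition 11 (Cumulants after whitening)** *Suppose that $|\{s\le t\}|\le\gamma tN$ for all $t>0$. For the Euclidean norm $\mathcal E^{1/2}$ on real filters,*
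$$[\kappa_3]^2\le16\gamma,\qquad[\kappa_4]^2\le864\gamma^2.$$

**Proof** For $\phi$ near $0$, let $K_\phi=e^\phi K(I-K+e^\phi K)^{-1}$. Differentiating in a direction $a$ gives
$$\partial_a\log\mathbb Ee^{\phi\cdot X}=\mathrm{Tr}(aK_\phi),\qquad\partial_aK_\phi=(I-K_\phi)\,a\,K_\phi.$$
By induction, for $n\ge2$, $\kappa_n$ is a signed sum of $(n-1)!$ traces of words. In each word the $a_i$ alternate with factors $K$ or $I-K$, and $a_n$ occurs as $(I-K)a_nK$.

Extend $\kappa_n$ multilinearly to complex filters, take $a_i=\chi_{\xi_i}$, and compute the traces in the Fourier basis. They vanish unless $\sum_i\xi_i=0$. In that case each one is a sum over $\zeta$ of products of numbers in $[0,1]$, two of which are $f(\zeta)$ and $1-f(\zeta+\xi_n)$. Writing $s_i=s(\xi_i)$ and using the symmetry of $\kappa_n$, we get
$$|\kappa_n(\chi_{\xi_1},\dots,\chi_{\xi_n})|\le(n-1)!\,N\min_is_i.$$

The filters $\chi_\xi/\sqrt{Ns(\xi)}$ form an orthonormal basis, and the frequency $\xi_1$ is determined by the others. Therefore
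$$[\kappa_n]^2\le(n-1)!^2\ \max_{\xi_1}\ \operatorname*{avg}_{\xi_2+\dots+\xi_n=-\xi_1}\ \frac{(\min_is_i)^2}{s_1\cdots s_n}. \tag{9}$$

By hypothesis, $\operatorname{avg}_\xi\varphi(s(\xi))\le\gamma\int_0^\infty\varphi$ for every nonincreasing $\varphi\ge0$. In particular,
$$\operatorname*{avg}_{\xi_2}\frac{\min(s_1,s_2)^2}{s_1s_2^2}\le2\gamma,\qquad\operatorname*{avg}_{\xi_3}\frac1{\max(s_2,s_3)^2}\le\frac{2\gamma}{s_2}. \tag{10}$$
For $n=3$, restrict to $s_2\le s_3$ at the cost of a factor 2. The first bound in (10) shows that the average in (9) is at most $4\gamma$.

For $n=4$, restrict to $s_2\le s_3\le s_4$ at the cost of a factor 6. The summand is then at most $\min(s_1,s_2)^2/(s_1s_2\max(s_2,s_3)^2)$, and $\xi_2,\xi_3$ are independent and uniform. By (10), the average is at most $24\gamma^2$. ■

We now transfer this bound to a single realization of an arbitrary DPixP. From here on, images are also regarded as random variables on $\Omega$, equipped with the uniform probability. This defines their norms $\|\cdot\|_{L^p}$, their inner product $\langle\cdot,\cdot\rangle$ and their empirical cumulants $k_n$.

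Let $B_L=\{-L,\dots,L\}^2$, with $L\geq1$. Let $\mathcal U\subset L^2$ be the space of images $a*X$, with their mean subtracted, where $a$ is real and supported in $B_{2L}$.

**Proposition 12 (Empirical cumulants)** *There is $\beta=\beta(\rho_0)\geq1$ such that, if $N_*\ge\beta L^{26}$, the following hold with probability at least $1-6N^4e^{-\sqrt N/768}$.*

1. *We have $|X|/N\in[\rho_0/2,1-\rho_0/2]$. For each nonzero real $a$ supported in $B_{2L}$, the image $a*X$ has empirical variance in $(0,2\|a\|^2]$.*
2. *On $\mathcal U$, we have $[k_3]\le\beta$ and $[k_4]\le\beta$.*
3. *For all $\phi\in\mathcal U\oplus\mathbb R$, we have $\|\phi\|_{L^4}\le\beta\|\phi\|_{L^2}$.*

**Proof** We first build a nearby kernel to which Proposition 11 applies. Let $M=\lceil\sqrt{N_*}\rceil$, let $f_1$ be the average of the translates of $f$ by $\{0,\dots,M-1\}^2$, and put
$$\widetilde f=(1-1/M)f_1+\rho/M.$$
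Tildes will refer to the corresponding DPixP, whose intensity is $\rho$.

Since $\widetilde f\ge\rho/M$, we have $\widetilde s(0)\ge v/M$. Since $\widetilde f$ changes by at most $1/M$ in a unit step,
$$\widetilde s(e_i)\le\widetilde s(0)+1/M\le2\widetilde s(0)/v.$$
The set $\{\widetilde s\le t\}$ is empty if $t<\widetilde s(0)$. Otherwise Lemma 3 applies at level $2t/v$. So Proposition 11 holds for $\widetilde C$ with $\gamma=8/v^2$. Moreover, on $B_{4L}$,
$$|\widetilde C-C|\le1/M+16\pi LM/N_*\le cLN_*^{-1/2}.$$

Each sum $\sum_xX(x-w_1)\cdots X(x-w_4)$, with repetitions allowed, is 4-Lipschitz. By (2), with the stated probability, all these sums are within $N^{3/4}$ of their expectations. The expectations are $N$ times principal minors of $K$ of order at most 4. This gives the bound on $|X|$. It also shows that, for $n=2,3,4$ and $a_i$ supported in $B_{2L}$,
$$\big|k_n(a_1*X,\dots,a_n*X)-\widetilde\kappa_n(\check a_1,\dots,\check a_n)\big|\le cLN_*^{-1/2}\prod_i\|a_i\|_1, \tag{11}$$
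where $\check a(x)=a(-x)$. Reflection preserves $\widetilde{\mathcal E}$.

For $a$ supported in $B_{2L}$ we have $|\widehat a|^2\le|B_{2L}|\,\|a\|^2$. Hence the frequencies where $\widetilde s\le1/(2\gamma|B_{2L}|)$ carry at most half of $\|a\|^2$. It follows that
$$\|a\|_1^2\le|B_{2L}|\,\|a\|^2\le4\gamma|B_{2L}|^2\,\widetilde{\mathcal E}(a).$$
In an $\widetilde{\mathcal E}$-orthonormal basis, the difference in (11) thus has at most $cL^8$ entries, each of size at most $cL^9N_*^{-1/2}$. Its Hilbert–Schmidt norm is at most $cL^{13}N_*^{-1/2}$, which is at most $1/2$ for large $\beta$.

For $n=2$, this places the empirical variance between $\widetilde{\mathcal E}/2$ and $3\widetilde{\mathcal E}/2$, and proves item 1. For $n=3,4$, it gives $[k_n]\le c$ by Proposition 11 and this equivalence of norms. Finally, $\|\phi\|_{L^4}^4=3\|\phi\|_{L^2}^4+k_4(\phi,\phi,\phi,\phi)$ on $\mathcal U$. Constants are orthogonal to $\mathcal U$, so item 3 follows after enlarging $\beta$. ■

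### 4.2 The recovery algorithm

Algorithm 1 takes a random contraction of the cumulants and waits for it to be dominated by the desired direction. This device comes from tensor decomposition [3, 17]. The next two steps are decision-directed equalization [15] and random sample consensus [6]. The integer $c_1=c_1(\rho_0)$ is fixed in the proof.

**Algorithm 1** Blind deconvolution of a determinantal shot noise.

Input: the image $S$, the radius $r$, the bound $\rho_0$.

- Set $\ell=c_1r^3$, $L=3\ell$ and $J=\lceil2\log_2\ell\rceil$.
- Let $V$ be the span of the images $\tau_xS$, $x\in B_L$, with their mean subtracted. Compute an $L^2$-orthonormal basis of $V$, and the tensors $k_3,k_4$ in this basis. Let $\Pi$ be the orthogonal projection on $V\oplus\mathbb R$.
- Repeat the following trial:
  1. Draw a standard Gaussian $(b,G)\in V\oplus(V\otimes V)$. Form the symmetric matrix $\Phi(b,G)=k_3(b,\cdot,\cdot)-k_4(G,\cdot,\cdot)$ on $V$. Let $\psi$ be a unit eigenvector for its largest eigenvalue, with a random sign.
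  2. Set $X_0=\{\psi>0\}$, and $X_{j+1}=\{\Pi X_j>1/2\}$ for $0\le j<J$.
  3. Draw $\lceil36\beta^4\rceil r^2$ independent uniform pixels. Solve $g'*X_J=S$ at these pixels, for $g'$ supported in $B_r$. If the solution does not exist, is not unique or is zero, start a new trial.
  4. Define $R$ by $\widehat R=\widehat S/\widehat{g'}$ where $\widehat{g'}\ne0$, and $\widehat R=0$ elsewhere. Set $X'=\{R>(\max R+\min R)/2\}$. Stop if $g'*X'=S$.

Output: $(g',X')$.

We count exact operations on real numbers and random draws at unit cost. Diagonalizing a symmetric matrix of size $d$ counts as $O(d^3)$ operations.

**Theorem 13 (Exact recovery in polynomial time)** *There is $c_2=c_2(\rho_0)$ with the following property. Let $g$ be a fixed spot supported in $B_r$, $r\ge1$, and suppose $N_*\ge c_2r^{78}\log(2N)$. With probability at least $1-3/N$ over $X$, Algorithm 1 applied to $S=g*X$ stops after at most $(2r)^{c_2}N\log N$ expected operations. Its output is then $(g,X)$, up to the symmetries listed in Theorem 9.*

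**Proof** Once $c_1$ is fixed and $c_2$ is large, the conclusions of Theorem 9 and Proposition 12 and the bound (8) hold together with probability at least $1-3/N$. Fix such an $X$. By Theorem 9, any output is correct. It remains to bound from below the probability that a trial stops. The constants $c$ below do not depend on $c_1$.

*An approximate inverse of the spot.* The filters $h*g$, with $h$ supported in $B_\ell$, form a subspace of dimension $|B_\ell|$ of $\mathbb R^{B_{\ell+r}}$. The squared distances from the vectors $\delta_x$, $x\in B_{\ell+r}$, to this subspace add up to its codimension. So one of them is at most
$$1-|B_\ell|/|B_{\ell+r}|\le2r/\ell.$$
After a translation, we obtain $h$ supported in $B_L$ with $\|h*g-\delta_0\|^2\le2r/\ell$.

Let $z\in\mathcal U$ be the image $X$, centred and normalized in $L^2$. Note that $V\subset\mathcal U$. By item 1 of Proposition 12, there is a unit vector $w\in V$ with
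$$\|w-z\|_{L^2}\le\eta:=\frac{c}{\sqrt{c_1}\,r}. \tag{12}$$

*Step 1.* Since $z$ takes two values, $z^2=1+\alpha z$ for some $|\alpha|\le c$. For centred images $\phi,\phi'$,
$$k_4(z,z,\phi,\phi')=\langle z^2-1,\phi\phi'\rangle-2\langle z,\phi\rangle\langle z,\phi'\rangle.$$
Therefore $\alpha k_3(z,\cdot,\cdot)-k_4(z,z,\cdot,\cdot)=2z\otimes z$. By (12) and item 2 of Proposition 12,
$$\|\Phi(\alpha w,w\otimes w)-2w\otimes w\|_{\mathrm{op}}\le c\eta. \tag{13}$$

Let $d=\dim V$. Write $\Phi(b,G)=\sum_i\gamma_iA_i$, where the $\gamma_i$ are the independent standard Gaussian coordinates of $(b,G)$. For a unit vector $\phi\in V$,
$$\sum_i\|A_i\phi\|_{L^2}^2\le[k_3]^2+[k_4]^2\le2\beta^2.$$
For symmetric matrices of size $d$ with $\|\sum_iA_i^2\|_{\mathrm{op}}\le\nu$, the norm $\|\sum_i\gamma_iA_i\|_{\mathrm{op}}$ exceeds $t$ with probability at most $2de^{-t^2/(2\nu)}$ [21, Theorem 4.1]. So the symmetric set
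$$\mathcal K=\{\|\Phi\|_{\mathrm{op}}\le t_0\},\qquad t_0=2\beta\sqrt{\log(4d)},$$
has Gaussian measure at least $1/2$.

Translating a symmetric set by a vector $\Gamma$ multiplies its Gaussian measure by at least $e^{-|\Gamma|^2/2}$. Take $\Gamma=t(\alpha w,w\otimes w)$ with $t=t_0/\eta_0$, where $\eta_0=\eta_0(\rho_0)$ is a small constant. Then $(b,G)\in\mathcal K+\Gamma$ with probability at least $(4d)^{-c}$.

On this event, if $c_1$ is large, (13) gives
$$\|\Phi(b,G)/t-2w\otimes w\|_{\mathrm{op}}\le2\eta_0.$$
Comparing the Rayleigh quotients of $\psi$ and $w$ yields $\langle\psi,w\rangle^2\ge1-2\eta_0$. With the right sign, which has probability $1/2$, we get $\|\psi-z\|_{L^2}\le2\sqrt{\eta_0}+\eta$.

*Step 2.* Let $p_j=d_H(X_j,X)/N$. Since $|z|\ge\sqrt{\rho_0/2}$ at every pixel,
$$p_0\le2(2\sqrt{\eta_0}+\eta)^2/\rho_0.$$
The image $\Pi X_j-X$ lies in $\mathcal U\oplus\mathbb R$, and its $L^2$ norm is at most $\sqrt{p_j}+\eta$. By item 3 of Proposition 12 and Markov's inequality,
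$$p_{j+1}\le16\beta^4(\sqrt{p_j}+\eta)^4\le\Lambda(p_j^2+\eta^4),\qquad\Lambda=128\beta^4.$$
Choose $\eta_0$ small and then $c_1$ large, so that $p_0\le1/(2\Lambda)$ and $\Lambda\eta^4\le1/(4\Lambda)$. By induction, $p_j\le1/(2\Lambda)$ and $p_{j+1}\le p_j/2+\Lambda\eta^4$. Hence
$$p_J\le2^{-J}+2\Lambda\eta^4\le\frac{c}{c_1^2r^4}.$$

*Step 3.* The probability that $X_J$ differs from $X$ in one of the sampled windows $x+B_r$ is at most $cr^4p_J$. This is at most $1/4$ when $c_1$ is large.

Consider the same equations with $X$ in place of $X_J$. If $a\neq0$ is supported in $B_r$, then $a*X$ is a nonzero element of $\mathcal U\oplus\mathbb R$. By item 3 and the Cauchy–Schwarz inequality, it is nonzero on a fraction at least $\beta^{-4}$ of the pixels. So each new equation raises the rank with probability at least $\beta^{-4}$, until the rank is full.

The expected number of equations needed is at most $\beta^4|B_r|\le9\beta^4r^2$. The sampled system therefore has full rank with probability at least $3/4$. Altogether, Step 3 returns $g'=g$ with probability at least $1/2$.

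*Step 4.* If $g'=g$, then $R=X-P_ZX$. By (8), $R$ equals $X$ plus a constant, up to a uniform error smaller than $1/4$. Since $X$ is neither empty nor full, $X'=X$ and the algorithm stops.

Thus each trial stops with probability at least $(4d)^{-c}/4$, where $d\le|B_L|\le49c_1^2r^6$. With the fast Fourier transform, the preprocessing and each trial cost at most $N\log N$ times a polynomial in $L$. The bound on the expected number of operations follows. ■

## 5. Conclusion

At a fixed intensity, a noiseless determinantal shot noise determines its spot and its points up to the symmetries of the model, whatever the kernel. The admissible relative size of the spot is of constant order for the first conclusion and of order $1/\log N$ for the second. When the image is polynomially larger than the spot, both can be computed in polynomial time. Estimating the kernel from the texture is then the same problem as estimating it from the points.

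Three limitations remain. The constant $\varepsilon_0$ comes from an argument by contradiction and is not explicit. The algorithm is a theoretical one: the exponent 78 is not optimized, and the exponent of the running time depends on $\rho_0$. Finally, we have not treated noisy images, for which some assumption on the conditioning of the spot is to be expected.

## References

[1] T. Aburayama and N. Miyoshi. Scaling limits of stationary determinantal shot-noise fields. arXiv:2303.05011, 2023.

[2] A. Ahmed, B. Recht, and J. Romberg. Blind deconvolution using convex programming. IEEE Trans. Inform. Theory, 60, 2014.

[3] B. Barak, J. A. Kelner, and D. Steurer. Dictionary learning and tensor decomposition via the sum-of-squares method. In STOC, 2015.

[4] Y. Baraud. Robust Bayes-like estimation of the distribution of a determinantal process. arXiv:2611.09426, 2026.

[5] J.-F. Cardoso and A. Souloumiac. Blind beamforming for non-Gaussian signals. IEE Proceedings F, 140, 1993.

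[6] M. A. Fischler and R. C. Bolles. Random sample consensus. Comm. ACM, 24, 1981.

[7] E. Friedgut, G. Kalai, and A. Naor. Boolean functions whose Fourier transform is concentrated on the first two levels. Adv. in Appl. Math., 29, 2002.

[8] F. Gamboa and E. Gassiat. Blind deconvolution of discrete linear systems. Ann. Statist., 24, 1996.

[9] M. Kech and F. Krahmer. Optimal injectivity conditions for bilinear inverse problems with applications to identifiability of deconvolution problems. SIAM J. Appl. Algebra Geom., 1, 2017.

[10] A. Kulesza and B. Taskar. Determinantal point processes for machine learning. Found. Trends Mach. Learn., 5, 2012.

[11] H.-W. Kuo, Y. Zhang, Y. Lau, and J. Wright. Geometry and symmetry in short-and-sparse deconvolution. SIAM J. Math. Data Sci., 2, 2020.

[12] C. Launay, A. Desolneux, and B. Galerne. Determinantal point processes for image processing. SIAM J. Imaging Sci., 14, 2021.

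[13] F. Lavancier, J. Møller, and E. Rubak. Determinantal point process models and statistical inference. J. R. Stat. Soc. Ser. B, 77, 2015.

[14] T.-H. Li. Blind identification and deconvolution of linear systems driven by binary random sequences. IEEE Trans. Inform. Theory, 38, 1992.

[15] R. W. Lucky. Techniques for adaptive equalization of digital communication systems. Bell System Tech. J., 45, 1966.

[16] R. Lyons and J. E. Steif. Stationary determinantal processes: phase multiplicity, Bernoullicity, entropy, and domination. Duke Math. J., 120, 2003.

[17] T. Ma, J. Shi, and D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. In FOCS, 2016.

[18] F. L. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. St. Petersburg Math. J., 5, 1994.

[19] R. Pemantle and Y. Peres. Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures. Combin. Probab. Comput., 23, 2014.

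[20] O. Shalvi and E. Weinstein. New criteria for blind deconvolution of nonminimum phase systems (channels). IEEE Trans. Inform. Theory, 36, 1990.

[21] J. A. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 12, 2012.

[22] A.-J. van der Veen and A. Paulraj. An analytical constant modulus algorithm. IEEE Trans. Signal Process., 44, 1996.
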